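\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\newcommand{\BAL}{\textsc{$\mu$-$\nu$-Balance}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}

\title{Adaptivity gaps for balancing independent spreads of influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \BAL{} problem of Becker, Cor\`o, D'Angelo and Gilbert, $\mu$ campaigns spread through an $n$-node network under the independent cascade model. A planner adds $k$ seeds so that as many users as possible are reached by at least $\nu$ campaigns or by none. All seeds are fixed before any cascade takes place, so the planner repairs an imbalance that it has not seen. We ask what it could gain by watching.

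We consider independently spreading campaigns (the heterogeneous setting), constants $\mu\ge\nu\ge2$, budgets $k\ge\nu$, and full-adoption feedback. For every $\nu\ge4$, the worst-case ratio between the best adaptive policy and the best fixed solution is $\sqrt n$ up to a polylogarithmic factor. The lower bound is attained by looking once at the initial campaigns and then placing a single seed. For $\nu=2$ the ratio is at most polylogarithmic. For $\nu=3$ we only locate it between $\Omega(n^{1/4})$ and $O(n^{1/3}\log^4n)$.

We also compare constant numbers of rounds $r<t$. The advantage of $t$ rounds over $r$ rounds is bounded by a constant if $r\ge\nu-1$ and can be polynomial otherwise. For $r\le\nu-4$ its worst case is $\Theta(n^{(m-r)/(2m-r-1)})$, where $m=\min\{t,\nu-1\}$.
\end{abstract}

\section{Introduction}
Users of social media often hear only one side of a debate. A platform can counter this by introducing the missing viewpoints to a few users and letting them spread. Garimella et al.~\cite{GGPT} turned this idea into an optimization problem for two campaigns in the independent cascade model of Kempe et al.~\cite{KKT}. Becker et al.~\cite{BCDG} extended it to $\mu$ campaigns, counting a user as balanced if it is reached by at least $\nu$ of them or by none. When the campaigns spread independently, a constant approximation ratio is possible for $\nu=2$, whereas Becker et al.\ prove strong conditional hardness results for $\nu\ge3$.

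In both works the planner knows where the existing campaigns start, but not whom they reach. A platform, however, can see who has been exposed to what. It could wait for the existing campaigns to spread, add some seeds, look again, and continue. How much balance is lost by committing in advance, and how many looks are needed to recover it?

\subparagraph*{Our Contribution.}
Let $\OPT_r$ be the best expected number of balanced users that can be achieved in $r$ rounds of seeding. Thus $\OPT_1$ is the optimum studied in~\cite{BCDG}, and $\OPT_\infty$ is the fully adaptive optimum. Let $\Gamma_{r,t}(n)$ be the supremum of $\OPT_t/\OPT_r$ over instances with $n$ nodes. Throughout, the campaigns are independent, $\mu\ge\nu\ge2$ are constants, the budget is at least $\nu$, and the feedback is full-adoption (Section~\ref{sec:prelim}). No complexity assumption is involved.

\begin{theorem}\label{thm:gap}
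The adaptivity gap $\Gamma_{1,\infty}(n)$ of \BAL{} is
\begin{enumerate}
\item $O(\log^3n)$ if $\nu=2$;
\item $\Omega(n^{1/4})$ and $O(n^{1/3}\log^4n)$ if $\nu=3$;
\item $\Omega(\sqrt n)$ and $O(\sqrt n\log^{2\nu-2}n)$ if $\nu\ge4$.
\end{enumerate}
The lower bounds are attained by a policy that observes which nodes the initial campaigns reach and then places one seed.
\end{theorem}

Thus the cases $\nu=2$, $\nu=3$ and $\nu\ge4$ all differ, and the exponent stops growing at $\nu=4$, however many campaigns have to meet at a user. Our second result measures the value of individual rounds.

\begin{theorem}\label{thm:rounds}
Let $1\le r<t$ be constants and let $m=\min\{t,\nu-1\}$.
\begin{enumerate}
\item If $r\ge\nu-1$, then $\Gamma_{r,t}(n)=O(1)$.
\item If $r\le\nu-2$, then $\Gamma_{r,t}(n)$ is $\Omega(n^{1/(r+3)})$ and $O(n^\gamma)$, where $\gamma=\frac{m-r}{2m-r-1}$.
\item If $r\le\nu-4$, or if $r=1$ and $\nu=4$, then $\Gamma_{r,t}(n)=\Theta(n^\gamma)$.
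\end{enumerate}
\end{theorem}

For large $\nu$, the second round is therefore worth a factor $\Theta(n^{1/2})$ in the worst case, the third $\Theta(n^{1/3})$, the fourth $\Theta(n^{1/4})$, and so on. After round $\nu-1$, any fixed number of further rounds is worth only a constant.

The lower bounds (Section~\ref{sec:lower}) arrange critical random graphs along a tree and connect them to the users through a Reed--Solomon code. The upper bounds (Sections~\ref{sec:rounds} and~\ref{sec:full}) rest on one observation: a policy that often succeeds at a user cannot do so only through unlikely events.

\subparagraph*{Related work.}
Besides~\cite{GGPT,BCDG}, Tu et al.~\cite{TAG} study the maximization of co-exposure to two campaigns. These works are non-adaptive, and we know of no earlier study of adaptivity for their objectives.

Adaptive seeding of a single campaign was introduced by Golovin and Krause~\cite{GK}. Its adaptivity gap is at most $4$ under myopic feedback~\cite{PC}. Under full-adoption feedback, Chen and Peng~\cite{CP} prove constant bounds for arborescences, and D'Angelo, Poddar and Vinci~\cite{DPV} prove the bound $\lceil n^{1/3}\rceil$ for general graphs; see de Azevedo and Hennebelle~\cite{AH} for recent work. Such bounds concern a submodular objective and do not cover campaigns that complement each other. Trade-offs in the number of rounds are known for stochastic submodular cover~\cite{AAK}.

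We use several ideas from elsewhere. Running a policy on simulated feedback is standard in stochastic probing~\cite{GNS,BSZ}. Sadeh, Cohen and Kaplan~\cite{SCK} bound the variance of a cascade in terms of its depth and the best single seed, and show with a critical branching process that the variance can be large. Our gadget exploits the same phenomenon. Spaeh et al.~\cite{SHEN} give a related concentration bound. The tail bound that we need for $\nu=3$ counts pivotal edges by the exploration argument of Aizenman, Kesten and Newman~\cite{AKN} and O'Donnell and Servedio~\cite{OS}. It also lowers marginal values in logarithmically many batches, in the spirit of~\cite{EKM}. Our single-campaign lemmas are only tools, and we have not optimized them.

\section{Preliminaries}\label{sec:prelim}
\subsection{Independent Cascade model}
We are given a directed graph $G=(V,E)$ with $n=|V|\ge3$ and probabilities $p_i:E\to[0,1]$ for $i\in[\mu]$. The random graph $X_i$ contains each edge $e$ with probability $p_i(e)$, independently over edges and campaigns. Its edges are \emph{live} for campaign $i$, and the others are \emph{dead}. We write $C_i(S)$ for the set of nodes reachable from $S$ in $X_i$, and
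\[
f_i(S,v):=\Pr[v\in C_i(S)].
\]
If $S$ is random, $f_i(S,v)$ denotes this function evaluated at $S$. It thus refers to a fresh copy of $X_i$. We drop the index when there is only one campaign. Implicit constants may depend on $\mu$ and $\nu$, and on $r$ and $t$ when these are finite.

\subsection{The \texorpdfstring{\BAL}{Balance} problem with rounds}
An instance also specifies initial seed sets $(I_i)_{i\in[\mu]}$ and a budget $k\ge\nu$. In each round, a \emph{policy} chooses a possibly empty batch of (node, campaign) pairs, with at most $k$ pairs in total. The initial seeds are launched together with the first batch. After a round, all cascades run to completion. For every $i$, the policy then learns the state in $X_i$ of every edge leaving a node reached by campaign $i$. This is \emph{full-adoption feedback}~\cite{GK}. Policies may use private randomness.

Let $S_i$ be the set of all seeds that the policy gives to campaign $i$. A node is \emph{balanced} if it lies in none or in at least $\nu$ of the sets $C_i(I_i\cup S_i)$. We let $\OPT_r$ be the maximum expected number of balanced nodes over policies with $r$ rounds, and $\OPT_\infty:=\sup_r\OPT_r$. Note that $\OPT_1\ge1$, since $k\ge\nu$.

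We will often use the following fact. Given the history, the edges leaving nodes not yet reached by campaign $i$ have their original distribution in $X_i$, independently over campaigns. Hence the nodes that campaign $i$ newly reaches in a round form a fresh cascade in $G-A$, where $A$ is the set that it has reached before.

\subparagraph*{Reducing to $\nu-1$ Campaigns.}
Let $d:=\nu-1$. For $M\subseteq[\mu]$ with $|M|=d$, define
\[
U_M:=\{v\in V: f_i(I_i,v)\ge1/(2\mu)\text{ for some }i\notin M\}.
\]
Let $J_r(M)$ be the maximum, over policies with $r$ rounds, of the expected number of nodes of $U_M$ reached by all campaigns in $M$.

\begin{lemma}\label{lem:reduce}
For every $r$, including $r=\infty$,
\[
\frac1{2\mu}\max_MJ_r(M)\le\OPT_r\le3\OPT_1+\sum_MJ_r(M).
\]
\end{lemma}
\begin{proof}
A policy attaining $J_r(M)$ can replace the feedback of all campaigns outside $M$ by a private simulation. Its success at a node $v\in U_M$ is then independent of those campaigns. One of them reaches $v$ with probability at least $1/(2\mu)$, which gives the first inequality.

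Let $g_v$ be the probability that no initial cascade reaches $v$. The empty solution shows that $\sum_vg_v\le\OPT_1$. Nodes that end up unreached therefore contribute at most $\OPT_1$, and at most $2\OPT_1$ nodes have $g_v\ge1/2$. Every other node $v$ has a campaign $i$ with $f_i(I_i,v)\ge1/(2\mu)$. If $\nu$ campaigns reach $v$, then $d$ of them form a set $M$ avoiding $i$, and $v\in U_M$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
A first idea is to let one campaign flood a random community, and to send the others there afterwards. If the flood is caused by a single unlikely edge, this fails: the planner seeds the head of that edge and needs no feedback. We need a large random event that no small set of seeds can force.

\subparagraph*{The Gadget.}
Let $H_L$ be the complete directed graph on $N=L^3$ nodes, with probability $(1-1/L)/N$ on every edge. One node is the \emph{entry}. Among the others, $L^2$ are \emph{exits}. Each exit has a \emph{label} in $[L]$, and each label is used $L$ times.

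\begin{lemma}\label{lem:gadget}
There is a constant $c>0$ such that the following hold for large $L$.
\begin{enumerate}
\item A cascade from any node of $H_L$ reaches at most $3$ exits in expectation.
\item Start cascades at the entries of $L$ independent copies of $H_L$, and select the copy with the largest cascade, breaking ties by index. For every label, the selected cascade contains an exit with that label with probability at least $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Counting paths, a cascade has expected size at most $\sum_{j\ge0}(1-1/L)^j=L$. By symmetry, it contains at most $1+L^2\cdot L/(N-1)\le3$ exits in expectation.

Exploring a cascade examines each unordered pair of nodes at most once. Its size is thus distributed as that of the component of a fixed vertex in the random graph $G(N,N^{-1}-N^{-4/3})$. By Aldous~\cite{Ald}, the largest component size of this graph, divided by $N^{2/3}$, converges in distribution to an almost surely positive limit. So for some $\delta>0$ and all large $L$, this size is at least $\delta L^2$ with probability at least $1/2$. By symmetry, the cascade from the entry has size at least $\delta L^2$ with probability at least $\delta/(2L)$. The selected cascade is then that large with probability at least $1-e^{-\delta/2}$.

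Given all the sizes, the selected cascade is a uniformly random set containing the entry. If it has at least $\delta L^2$ nodes, it misses the $L$ exits of a given label with probability at most $(1-L^{-2})^{\delta L^2-1}\le e^{-\delta/2}$.
\end{proof}

\subparagraph*{The Instance.}
Fix $m>r$, let $s:=m-r$, and fix $c_1,\dots,c_{m-1}\in\{1,2\}$ with
\begin{equation}\label{eq:count}
c_1+\dots+c_{m-1}+2\le\nu.
\end{equation}
We use $c_j$ campaigns as \emph{scouts of level $j$}, and one \emph{final} campaign of level $m$. Another $\nu-1-\sum_jc_j\ge1$ campaigns have all nodes as initial seeds. The remaining $\mu-\nu$ campaigns are unused.

Let $b$ be a large power of $4$, let $\Sigma$ be the field with $b$ elements, and let $L_j:=b^{1/c_j}$. In position $j$ of a word we identify $\Sigma$ with $[L_j]^{c_j}$, with one coordinate for each scout of level $j$. For $x\in\Sigma^{m-1}$ and a scout $i$ of level $j$, let $x[i]$ be the corresponding coordinate of $x_j$. Let $\mathcal C\subseteq\Sigma^{m-1}$ consist of the evaluations of all polynomials of degree less than $s$ at $m-1$ fixed distinct points. Then $|\mathcal C|=b^s$, and any $s$ symbols determine a word of $\mathcal C$. The network is as follows.
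\begin{itemize}
\item For each $j\in[m]$ and $a\in\Sigma^{j-1}$ there is a \emph{gate} $g_a$. If $j<m$, then for each scout $i$ of level $j$ and each $\ell\in[L_j]$ there is a copy $H(a,i,\ell)$ of $H_{L_j}$ that carries only campaign $i$. The gate passes campaign $i$ to its entry with probability $1$. The gate and the nodes of these copies have \emph{address} $a$.
\item There is a \emph{target} $(x,z)$ for each $x\in\Sigma^{m-1}$ and $z\in\mathcal C$. For a scout $i$ of level $j$, write $H(x,i):=H(x_1\cdots x_{j-1},i,x[i])$. Every exit of $H(x,i)$ with label $z[i]$ passes campaign $i$ to $(x,z)$ with probability $1$. The gate $g_x$ passes the final campaign to $(x,z)$ with probability $1$.
\item The scouts of level $1$ have the gate of the empty word as their initial seed. The budget is $k=\nu$. All unspecified probabilities are zero, and all unspecified initial seed sets are empty.
\end{itemize}
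The number of nodes is
\begin{equation}\label{eq:size}
\Theta\Big(b^{m-1+s}+\sum_{j=1}^{m-1}b^{\,j-1+4/c_j}\Big).
\end{equation}

\begin{lemma}\label{lem:instance}
In this instance, $\OPT_m=\Omega(b^s)$ and $\OPT_r=O(1)$.
\end{lemma}
\begin{proof}
With $m$ rounds we build a word $x$ one symbol at a time. In round $j<m$, we seed the scouts of level $j$ at the gate with address $x_1\cdots x_{j-1}$. For $j=1$ the initial seeds already do so. For each such scout $i$, we let $x[i]$ be the index of its copy with the largest cascade. In round $m$, we seed the final campaign at $g_x$. By Lemma~\ref{lem:gadget} and independence, for each $z\in\mathcal C$ the target $(x,z)$ is balanced with probability at least $c^\nu$.

Now consider any policy with $r$ rounds. At most $k$ nodes receive a seed from it. Any other balanced node is a target reached by all scouts and by the final campaign. Its \emph{schedule} $\tau$ maps each of these campaigns to the round in which it first reaches the target. There are at most $r^\nu$ schedules, so it suffices to bound the number of unseeded balanced targets with a fixed schedule $\tau$.

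Call a level $j<m$ \emph{informed} if one of its scouts $i$ satisfies $\tau(i)<\tau(i')$ for all campaigns $i'$ of higher level. Take one such scout from each informed level, in order, followed by the final campaign. Their rounds strictly increase, so at most $r-1$ levels are informed. At least $s$ levels below $m$ are therefore not informed. We call their scouts \emph{blind}.

Let $i$ be a blind scout of level $j$. Call a copy $H(x,i)$ \emph{designated} if $x_1\cdots x_j$ is a prefix of the address of a seed placed by the policy in a round at most $\tau(i)$. At most $k$ copies are designated, and they are known before the outcome of round $\tau(i)$. Let $Y_i$ be the number of their exits that campaign $i$ first reaches in round $\tau(i)$. In each copy, this round's cascade starts from at most $k+1$ nodes. By Lemma~\ref{lem:gadget}, the expectation of $Y_i$ given the history and the current batch is at most $3k(k+1)$. Different campaigns are conditionally independent within a round. Conditioning round by round gives
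\[
\E\prod_{i\text{ blind}}Y_i\le(3k(k+1))^\nu=O(1).
\]

Consider an unseeded balanced target $(x,z)$ with schedule $\tau$. The gate $g_x$ has been seeded, which leaves at most $k$ choices for $x$. For each blind scout $i$, some campaign of higher level reaches the target by round $\tau(i)$. The seed responsible for this makes $H(x,i)$ designated. Hence $z[i]$ is the label of one of the $Y_i$ exits counted above. These labels determine at least $s$ symbols of $z$, and so they determine $z$. There are thus at most $k\prod_{i\text{ blind}}Y_i$ such targets.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:gap} and~\ref{thm:rounds}]
Given $n$, we take $b$ as large as possible and pad the instance with isolated nodes. Like all nodes, these are initial seeds of the ubiquitous campaigns, so Lemma~\ref{lem:instance} is unaffected. It remains to choose the parameters.

If $r\le\nu-2$, take $m=r+1$ and all $c_j=1$. Then~\eqref{eq:count} holds and $n=\Theta(b^{r+3})$, so the ratio is $\Omega(n^{1/(r+3)})$. For $\nu=3$ this is $\Omega(n^{1/4})$.

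If $r=1$ and $\nu\ge4$, take $m=2$ and $c_1=2$. Then $n=\Theta(b^2)$ and the ratio is $\Omega(\sqrt n)$. Whenever $m=2$, the policy of Lemma~\ref{lem:instance} only observes the nodes reached from the initial seeds and places one seed.

If $r\le\nu-4$, take $m=\min\{t,\nu-1\}$. Let $c_j=1$ for $j\le m+s-4$ and $c_j=2$ otherwise. At most $\max\{0,3-s\}$ levels have two scouts, so the left side of~\eqref{eq:count} is at most $\max\{m+1,r+4\}\le\nu$. Every term of~\eqref{eq:size} is at most $b^{m-1+s}$. The ratio is therefore $\Omega(n^{s/(m-1+s)})=\Omega(n^\gamma)$.
\end{proof}

\section{Upper Bounds for a Constant Number of Rounds}\label{sec:rounds}
Fix $M$ and a policy $\pi$ with $t$ rounds that attains $J_t(M)$. For a map $\tau:M\to[t]$, let $q_v$ be the probability that every $i\in M$ first reaches $v$ in round $\tau(i)$. We choose $\tau$ so that
\begin{equation}\label{eq:schedule}
\sum_{v\in U_M}q_v\ge J_t(M)/t^d.
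\end{equation}
Let $t_1<\dots<t_h$ be the values of $\tau$, and let $M_j:=\tau^{-1}(t_j)$. Note that $h\le m=\min\{t,d\}$. For a node $v$, let $Z_j$ indicate that all campaigns of $M_j$ first reach $v$ in round $t_j$. Let $z_j$ be the probability of this event given the history before round $t_j$ and the batch of that round. With $Z:=\prod_jZ_j$ we have $q_v=\E Z$.

The next lemma says that skipping the observation after round $t_j$ costs a factor $z_j$.

\begin{lemma}\label{lem:simulate}
For every $K\subseteq[h-1]$ there is a policy with $|K|+1$ rounds under which each node $v$ is reached by all campaigns of $M$ with probability at least
$\E\big[Z\prod_{j\in[h-1]\setminus K}z_j\big]$.
\end{lemma}
\begin{proof}
The new policy simulates $\pi$. In simulated round $t_j$, it adds to a queue the seeds that $\pi$ gives to the campaigns of $M_j$. If $j\in K$, it launches the queue as a real round. It then computes the simulated round $t_j$ of each $i\in M_j$ from the real graph $X_i$. This is possible because every node newly reached in this simulated round is really reached, so its outgoing edges are reported. All other simulated cascades use private coins. When the simulation ends, the policy launches what is left in the queue.

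The simulation always uses fresh coins, so it is distributed as a run of $\pi$. For $j\in K$, the event $Z_j=1$ implies that the campaigns of $M_j$ really reach $v$. For $j\notin K$, the graphs $X_i$ with $i\in M_j$ are never consulted. Given the whole simulation, with probability $z_j$ they would have produced $Z_j=1$ had they been used in round $t_j$. In that case the campaigns of $M_j$ really reach $v$. These events are conditionally independent over $j\notin K$. The success probability is therefore at least
\[
\E\Big[\prod_{j\in K}Z_j\prod_{j\in[h]\setminus K}z_j\Big]
\ge\E\Big[z_h\prod_{j<h}Z_j\prod_{j\in[h-1]\setminus K}z_j\Big]
=\E\Big[Z\prod_{j\in[h-1]\setminus K}z_j\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rounds}]
If $h\le r$, take $K=[h-1]$. Lemma~\ref{lem:simulate} and~\eqref{eq:schedule} give $J_t(M)\le t^dJ_r(M)$. This case always applies when $r\ge\nu-1$, and then Lemma~\ref{lem:reduce} proves the first statement.

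If $h>r$, let $\theta:=(h-r)/(h-1)$ and $P:=\prod_{j<h}z_j$. Choose $K$ uniformly among the subsets of $[h-1]$ of size $r-1$. By the AM--GM inequality, the average of $\prod_{j\in[h-1]\setminus K}z_j$ is at least $P^\theta$. On the other hand, conditioning round by round, with $0/0:=0$, gives
\[
\E[Z/P]\le\E\prod_{j<h}(Z_j/z_j)\le1.
\]
If $q_v>0$, this says that $\E[1/P\mid Z=1]\le1/q_v$. As $x\mapsto x^{-\theta}$ is convex and decreasing, Jensen's inequality yields $\E[ZP^\theta]\ge q_v^{1+\theta}$. Hence
\[
J_r(M)\ge\sum_{v\in U_M}q_v^{1+\theta}\ge n^{-\theta}\Big(\sum_{v\in U_M}q_v\Big)^{1+\theta}.
\]
Since $h\le m$, we have $\theta/(1+\theta)\le\gamma$. In both cases we thus get $J_t(M)\le t^dn^\gamma\max\{1,J_r(M)\}$. Lemma~\ref{lem:reduce} and $\OPT_r\ge1$ complete the proof.
\end{proof}

\section{Upper Bounds for Arbitrarily Many Rounds}\label{sec:full}
The factor $t^d$ in~\eqref{eq:schedule} is too large when the policy places its seeds one by one. We avoid it by treating each campaign as a whole.

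\subparagraph*{One Campaign and One Node.}
We first show that the seeds of an adaptive run remain almost as good, at every node, when the live edges are drawn anew.

\begin{lemma}\label{lem:replay}
There is $\beta=O(\log^3n)$ with the following property. Consider one campaign on at most $n$ nodes, without initial seeds, and a policy with any number of rounds and seeds. If $S$ is its final seed set, then for every node $v$,
\[
\Pr[v\in C(S)]\le\beta\,\big(\E f(S,v)+1/n\big).
\]
\end{lemma}
\begin{proof}
Fix the private randomness and drop all rounds without a new seed. After adding empty rounds at the end, there are $2^D$ rounds, where $D=\lceil\log_2n\rceil$. Let $\FF_a$ be the history after $a$ rounds and $A_a$ the set reached by then. Let $R$ be the set of nodes that reach $v$ in the live graph $X$. Draw an independent copy $X'$ of $X$. Let $R_a$ be the set of nodes that reach $v$ in $X'-A_a$, with $R_a:=\emptyset$ if $v\in A_a$. We use two facts.
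\begin{enumerate}
\item[(i)] $R_0\supseteq R_1\supseteq\cdots$.
\item[(ii)] If $v\notin A_a$, then $R_a$ and $R$ have the same distribution given $\FF_a$. Indeed, no edge of $X$ leaves $A_a$, so all paths to $v$ in $X$ avoid $A_a$.
\end{enumerate}

A \emph{block} of height $h$ is a set of rounds $Q=\{a+1,\dots,a+2^h\}$, where $a=a(Q)$ is a multiple of $2^h$. Let $\EE_Q$ be the event that $v$ is first reached in a round of $Q$. For a fixed set $T\subseteq V$, define
\[
\alpha_Q(T):=\Pr[\EE_Q\text{ and }R\cap T\ne\emptyset\mid\FF_{a(Q)}],
\qquad
\Lambda_h:=\E\sum_{Q\text{ of height }h}\alpha_Q(S).
\]
Here and below, $S$ is substituted for $T$ after the conditional expectation is taken. If $v$ is first reached in some round, then $R$ meets the batch of that round. This batch is determined by the earlier history and is contained in $S$. Hence $\Lambda_0=\Pr[v\in C(S)]$. Clearly $\Lambda_D\le\E f(S,v)$. It remains to compare consecutive heights.

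Let $u_Q(W):=\Pr[\EE_Q\mid\FF_{a(Q)},R=W]$, or zero where this is undefined, and put
\[
N_Q(T):=u_Q(R_{a(Q)})\cdot\one[R_{a(Q)}\cap T\ne\emptyset].
\]
By (ii), the average of $N_Q(T)$ over $X'$ is $\alpha_Q(T)$. From now on, $Q$ ranges over the blocks of height $h+1$. If $Q$ has halves $Q'$ and $Q''$, let
\[
Y_Q(T):=N_{Q'}(T)+N_{Q''}(T),\qquad
\bar Y_Q(T):=\E[Y_Q(T)\mid\FF_{a(Q)},X'].
\]
The average of $\bar Y_Q(T)$ over $X'$ is $\E[\alpha_{Q'}(T)+\alpha_{Q''}(T)\mid\FF_{a(Q)}]=\alpha_Q(T)$. Since $X'$ is independent of the whole run,
\begin{equation}\label{eq:heights}
\Lambda_h=\E\sum_QY_Q(S),\qquad \Lambda_{h+1}=\E\sum_Q\bar Y_Q(S).
\end{equation}

Let $\epsilon:=1/D$. A variable $Y\in[0,2]$ with mean $\bar Y$ satisfies $\E e^{\epsilon Y/2}\le e^{\epsilon(1+\epsilon)\bar Y/2}$. Apply this block by block, given $X'$, and use Markov's inequality and a union bound. With probability at least $1-n^{-2}$, all nodes $y$ satisfy
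\begin{equation}\label{eq:chernoff}
\sum_QY_Q(\{y\})\le(1+\epsilon)\sum_Q\bar Y_Q(\{y\})+6D\ln n.
\end{equation}
If $S$ misses $R_0$, then $\sum_QY_Q(S)=0$. Otherwise, which has probability $\E f(S,v)$, pick $y\in S$ in the last set $R_a$ that meets $S$. By (i), $Y_Q(S)=Y_Q(\{y\})$ for every $Q$. Also $\bar Y_Q(\{y\})\le\bar Y_Q(S)$. As $\sum_QY_Q(S)\le2n$ always holds, \eqref{eq:heights} and~\eqref{eq:chernoff} give
\[
\Lambda_h\le(1+1/D)\Lambda_{h+1}+6D\ln n\cdot\E f(S,v)+2/n.
\]
The lemma follows by iterating over $h=0,\dots,D-1$.
\end{proof}

For $\nu=2$, the set $M$ consists of one campaign. Treat its initial seeds as part of its first batch and the other campaigns as private randomness. Summing Lemma~\ref{lem:replay} over $U_M$ gives $J_\infty(M)\le\beta(J_1(M)+1)$. With Lemma~\ref{lem:reduce}, this proves the first statement of Theorem~\ref{thm:gap}.

\subparagraph*{Combining the Campaigns.}
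The following lemma and Lemma~\ref{lem:reduce} give the upper bound in the third statement of Theorem~\ref{thm:gap}.

\begin{lemma}\label{lem:sqrt}
For every $M$, it holds that $J_\infty(M)=O(\log^{2d}n)\cdot\sqrt{n\,(J_1(M)+1)}$.
\end{lemma}
\begin{proof}
Fix a policy and a node $v$. Let $\EE$ be the event that all campaigns of $M$ reach $v$, let $q_v:=\Pr[\EE]$, and let $\phi_i:=f_i(I_i\cup S_i,v)$.

For $\eta_i\in[1/n,1]$, consider the following game on campaign $i$ alone. The player seeds batches adaptively and may stop at any time. It wins if $v$ is reached and its seed set $S$ satisfies $f_i(S,v)\le\eta_i$. An optimal player can stop rather than exceed $\eta_i$. By Lemma~\ref{lem:replay}, it wins with probability at most $2\beta\eta_i$.

Let $W_i$ be the optimal winning probability from the current seeds and feedback of campaign $i$. No batch can increase $W_i$ in expectation. Along a run of our policy, the outcomes of different campaigns in a round are conditionally independent. So $\prod_{i\in M}W_i$ is a supermartingale, where the initial seeds again count as part of the first batch. It follows that
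\begin{equation}\label{eq:product}
\Pr[\EE\text{ and }\phi_i\le\eta_i\text{ for all }i\in M]\le(2\beta)^d\prod_{i\in M}\eta_i.
\end{equation}

Round each $\phi_i$ up to the grid $\{2^{-a}:0\le a\le\lfloor\log_2n\rfloor\}$, and let $P$ be the product of the rounded values. Then $P\le2^d\prod_i\phi_i+2/n$. Summing~\eqref{eq:product} over the $O(\log^dn)$ grid points gives $\E[\one_\EE/P]=O(\log^{4d}n)$. By the Cauchy--Schwarz inequality,
\[
q_v^2\le\E[\one_\EE/P]\cdot\E P=O(\log^{4d}n)\cdot\Big(\E\prod_{i\in M}f_i(I_i\cup S_i,v)+\frac1n\Big).
\]
Every realization of $(S_i)_i$ is a feasible fixed solution. Hence $\sum_{v\in U_M}q_v^2=O(\log^{4d}n)(J_1(M)+1)$, and a second use of Cauchy--Schwarz bounds $\sum_{v\in U_M}q_v$.
\end{proof}

\subparagraph*{The Case $\nu=3$.}
With $\nu=3$, the instance of Section~\ref{sec:lower} has a single scout, and its gadgets take up most of the network. The next lemma shows that large gadgets cannot be avoided. Its proof is in Appendix~\ref{app:tail}.

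\begin{lemma}\label{lem:tail}
Consider one campaign and weights $w:V\to\mathbb R_{\ge0}$, and let $\sigma(T):=\E w(C(T))$. Let $S\subseteq V$ and $B\ge\sigma(S)$, and suppose that $\sigma(T)\le B$ whenever $|T|\le k$. Then, for an absolute constant $c'$ and all $x\ge0$,
\[
\Pr\big[w(C(S))>c'n^{1/3}B\,(\ln n+x/k)\big]\le e^{-x}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gap} for $\nu=3$]
Write $M=\{1,2\}$ and fix a policy attaining $J_\infty(M)$. Split its rounds so that the two campaigns never spread at the same time. By symmetry, it suffices to count the nodes of $U_M$ that are reached first by campaign $1$ and later by campaign $2$.

Condition on the history up to the round in which campaign $1$ reaches $v$. Apply Lemma~\ref{lem:replay} to the rest of campaign $2$, on the nodes that it has not yet reached. Summing over $v$, the expected count is at most $\beta(\E F+1)$, where
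\[
F:=\max_{|S_1|,|S_2|\le k}\ \sum_{v\in U_M}\one[v\in C_1(I_1\cup S_1)]\cdot f_2(I_2\cup S_2,v).
\]
Let $B$ be the same maximum with $f_1(I_1\cup S_1,v)$ in place of the indicator. Splitting each $S_i$ into three parts of size at most $\lfloor k/2\rfloor$ shows that $B\le9J_1(M)$.

For fixed $S_1$ and $S_2$, Lemma~\ref{lem:tail} applies to the seed set $I_1\cup S_1$ and the weights $w(v)=\one[v\in U_M]f_2(I_2\cup S_2,v)$. Take $x=(2k+1)\ln(n+1)$ and a union bound over the at most $(n+1)^{2k}$ pairs. Since $F\le n$, we obtain $\E F\le O(n^{1/3}\log n)B+1$. Lemma~\ref{lem:reduce} concludes the proof.
\end{proof}

\section{Conclusion and Future Works}
For independent campaigns, watching the cascades is worth at most a polylogarithmic factor when a user needs two viewpoints. It can be worth about $\sqrt n$ when a user needs four or more. Among policies with a constant number of rounds, $\nu-1$ rounds are necessary and sufficient to lose only a constant factor.

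Some cases remain open. We have not determined the exponent for $\nu=3$, which we suspect to be $1/4$. Similarly, our bounds do not match for $r\in\{\nu-3,\nu-2\}$, except when $r=1$ and $\nu=4$. We also do not know whether $\nu-1$ rounds come within a polylogarithmic factor of unboundedly many. Finally, our arguments use the independence of the campaigns, so they do not apply to the correlated setting of~\cite{GGPT,BCDG}.

\appendix
\section{Deferred Proofs for Section~\ref{sec:full}}\label{app:tail}
We prove Lemma~\ref{lem:tail}, assuming $B>0$. Let $p_e$ be the probability of edge $e$, and let $\xi_e$ indicate that it is live. Let $R(v)$ be the set of nodes that reach $v$, and let $R^e(v)$ be the same set with $e$ made dead. Note that
\begin{equation}\label{eq:reverse}
\sum_vw(v)\E|R(v)|=\sum_y\sigma(\{y\}).
\end{equation}
We write $\sigma_A(y)$ for the expected weight reached from $y$ in $G-A$, with $\sigma_A(y):=0$ for $y\in A$. This value does not increase as $A$ grows.

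\subparagraph*{Counting Pivotal Edges.}
An edge $e$ is \emph{pivotal} for $(T,v)$ if $v\in C(T)$ when $e$ is made live, but not when $e$ is made dead. Parallel edges are allowed in the next lemma.

\begin{lemma}\label{lem:pivotal}
Fix $T$ and $v$. In any graph,
\[
\sum_ep_e(1-p_e)\Pr[e\text{ pivotal}]\le\sqrt{f(T,v)\cdot\E(|R(v)|-1)},
\]
and for every $\ell\in[n]$,
\[
\sum_ep_e(1-p_e)\Pr[e\text{ pivotal},\,|R^e(v)|\le\ell]\le\sqrt{8\ell\ln n}\cdot f(T,v)+1/n.
\]
\end{lemma}
\begin{proof}
Search backwards from $v$ in a fixed order, querying only edges from undiscovered to discovered nodes. Stop after $\ell$ live answers, where $\ell=\infty$ for the first claim. Let $Y$ be the sum of $\xi_e-p_e$ over the queried edges, and let $P$ be the sum of their $p_e$. Whether $e$ is queried does not depend on $\xi_e$. Thus
\[
\E\big[Y\cdot\one[v\in C(T)]\big]=\sum_ep_e(1-p_e)\Pr[e\text{ is queried and pivotal}].
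\]
A pivotal edge $e$ enters $R^e(v)$ from outside, so it is queried if $|R^e(v)|\le\ell$. It therefore suffices to bound the left side.

For $\ell=\infty$ we have $\E Y^2\le\E P=\E(|R(v)|-1)$, because each live answer discovers a node. The first claim follows by Cauchy--Schwarz.

For the second claim, note that $Y\le\ell$ and that $Y>0$ implies $P\le\ell$. For $\theta\in[0,1]$ we have $\E e^{\theta(\xi_e-p_e)}\le e^{\theta^2p_e}$, and so $\E e^{\theta Y-\theta^2P}\le1$. Let $a:=\sqrt{8\ell\ln n}$. If $a\le\ell$, then $\theta=a/(2\ell)$ gives $\Pr[Y>a]\le e^{-a^2/(4\ell)}=n^{-2}$. If $a>\ell$, this bound is trivial. The left side is thus at most $af(T,v)+\ell n^{-2}$.
\end{proof}

\subparagraph*{Removing Influential Nodes.}
We now find a set of moderate influence outside of which all nodes have little influence.

\begin{lemma}\label{lem:core}
There is a set $A$ with $\sigma(A)=O(n^{1/3}\log n)B$ and $\sigma_A(y)\le2B/k$ for all $y$.
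\end{lemma}
\begin{proof}
Draw a live graph and let $A_0:=\emptyset$. For $j=1,\dots,D$, where $D:=\lceil\log_2(4n)\rceil$, build a set $T_j$ in $G-A_{j-1}$ by adding nodes as long as one of them raises the expected weight reached by more than $B/k$. This stops before $k$ additions, as no $k$ nodes reach expected weight above $B$. Then reveal the cascade of $T_j$ in $G-A_{j-1}$ and add it to $A_{j-1}$ to obtain $A_j$. Let $A:=A_D$.

Given the earlier steps, the expectation of $\sigma_{A_j}(y)$ is the gain from adding $y$ to $T_j$, which is at most $B/k$. So each step brings this value to at most $2B/k$ with probability at least $1/2$. With probability at least $3/4$, all nodes $y$ satisfy $\sigma_A(y)\le2B/k$.

To bound $\E\sigma(A)$, redraw the edges leaving $A$ and keep the unrevealed edges outside $A$. A node $v\notin A$ is then reached from $A$ only if a redrawn edge from $A$ to $R(v)$ is live, where $R(v)$ refers to the original live graph. For every $\ell\in[n]$, it follows that
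\[
\E\sigma(A)\le\E w(A)+\sum_vw(v)\Pr[|R(v)|>\ell]
+\sum_vw(v)\E\Big[\one[v\notin A,\,|R(v)|\le\ell]\!\!\sum_{e:A\to R(v)}\!\!p_e\Big].
\]
The first term is at most $DB$. The second is at most $nB/\ell$ by~\eqref{eq:reverse}. In the third, an edge $e$ from $A_j\setminus A_{j-1}$ to $R(v)$ is dead and pivotal for $(T_j,v)$ in $G-A_{j-1}$, and there $R^e(v)=R(v)$. Apply the second claim of Lemma~\ref{lem:pivotal} to each step, given the earlier ones. As $w(V)\le nB$, the third term is at most $D(\sqrt{8\ell\ln n}+1)B$.

With $\ell=\lceil n^{2/3}/\ln n\rceil$ we get $\E\sigma(A)=O(n^{1/3}\log n)B$. By Markov's inequality, some outcome has both required properties.
\end{proof}

\subparagraph*{Cascades Without Influential Nodes.}
\begin{lemma}\label{lem:light}
Let $\lambda>0$ and suppose that $\sigma_A(y)\le\lambda$ for all $y$. Let $\omega:=\kappa\lambda n^{1/3}$, where $\kappa$ is a large absolute constant. Then $F:=w(C(A))$ satisfies $\E e^{F/\omega}\le e^{2\sigma(A)/\omega+1/2}$.
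\end{lemma}
\begin{proof}
Explore the cascade from $A$ one edge at a time. An edge is \emph{pending} if it is unqueried and leads from a reached node to an unreached one. Let $W$ be the weight reached so far, and let $N$ be the expectation of $F$ given the queries so far. For a set $P$ of pending edges, let $F_P$ be the weight of the unreached nodes on live paths that start with an edge of $P$ and then stay among unreached nodes. Let $\val(P)$ be its current conditional expectation. Adding an edge to $P$ raises $\val(P)$ by at most $\lambda$.

We proceed in phases until no edge is pending. A phase chooses $P$ with $\omega\le\val(P)\le2\omega$. If the set of all pending edges has value below $\omega$, it chooses that set instead. It then queries pending edges that belong to $P$ or leave a node reached in this phase, until there are none. The phase is aborted as soon as $N$ has grown by more than $\omega/50$ since its start.

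Condition on the start of a phase and, for the moment, ignore the abort rule. The phase then collects weight $F_P$. A query of an edge $e$ with head $y$ changes the conditional expectation of $F_P$ by $(\xi_e-p_e)\Delta$. Here $\Delta$ is the expected unreached weight that is reachable from $y$, but not through the other pending edges of the phase. The same query changes $N$ by $(\xi_e-p_e)\Delta'$, where $\Delta'$ is defined likewise with all other pending edges. Thus $0\le\Delta'\le\Delta\le\lambda$. In particular, the change of $N$ over the phase has variance at most $\Var F_P$.

Consider the graph formed by the nodes that are unreached at the start of the phase and a source carrying the edges of $P$. With pivotality taken in this graph,
\begin{align*}
\Var F_P&=\E\sum_{e\text{ queried}}p_e(1-p_e)\Delta^2
\le\lambda\sum_vw(v)\sum_ep_e(1-p_e)\Pr[e\text{ pivotal for }v]\\
&\le\lambda\sqrt{\val(P)\cdot n\lambda}\le\sqrt2\,\kappa^{-3/2}\omega^2.
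\end{align*}
The second inequality uses the first claim of Lemma~\ref{lem:pivotal}, Cauchy--Schwarz, and~\eqref{eq:reverse} on the unreached nodes. By the inequalities of Doob and Chebyshev, for large $\kappa$ the following event has probability at least $1/2$: the phase is not aborted and $F_P\ge\val(P)-\omega/2$. On this event, either $W$ grows by at least $\omega/2$ or the exploration ends.

Define $\Psi:=2N-W-\frac\omega2\one[\text{no edge is pending}]$. In any phase, $\Psi$ grows by at most $2(\omega/50+\lambda)\le\omega/10$. On the above event it falls by at least $2\omega/5$. Since $(e^{1/10}+e^{-2/5})/2<1$, the value $e^{\Psi/\omega}$ is a supermartingale over the phases. Each phase queries an edge, so their number is bounded. Initially $\Psi\le2\sigma(A)$, and finally $\Psi=F-\omega/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Take $A$ from Lemma~\ref{lem:core} and apply Lemma~\ref{lem:light} to $A\cup S$ with $\lambda=2B/k$. By Markov's inequality, with probability at least $1-e^{-x}$,
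\[
w(C(S))\le w(C(A\cup S))\le2\sigma(A)+2B+\frac{2\kappa n^{1/3}B}{k}\Big(x+\frac12\Big).\qedhere
\]
\end{proof}

\end{document}
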